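# BACKWARD UNIQUENESS AND THE BANG-BANG PRINCIPLE FOR PARABOLIC PROBLEMS WITH NONLINEAR BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear parabolic equations with smooth coefficients, in smooth bounded domains of $R^N$, $N\ge2$, under the boundary condition $\partial y/\partial\nu+\beta(y)\ni u+f$. For a given input, a bounded solution is determined by its final state if $\beta$ has locally the modulus of continuity $r\log^{1/6}(1/r)$. The exponent $1/6$ is optimal. For the heat equation in a ball and any larger exponent, there are an increasing $\beta$ and a smooth input for which two smooth solutions merge in finite time. Solutions of the Signorini problem in a ball can also merge, for an input lying in every $L^q$, $q<\infty$. For locally Lipschitzian $\beta$ and bounded data, we show that the optimal controls for a continuous convex terminal cost under pointwise bounds are bang-bang, unless the final state is an unconstrained minimum of the cost.

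## 1. INTRODUCTION

This paper deals with the boundary control system

$$
y_t+Ay=0\ \text{ in } Q=\Omega\times]0,T[,\qquad \frac{\partial y}{\partial\nu}+\beta(y)\ni u+f\ \text{ in }\Sigma=\Gamma\times]0,T[,\tag{1.1}
$$

where $\Omega\subset R^N$, $N\ge 2$, is a smooth bounded domain with boundary $\Gamma$, $A$ is a symmetric elliptic operator with smooth coefficients and $\beta$ is a maximal monotone graph in $R\times R$.

Barbu [4] obtained a maximum principle for (1.1). For a terminal cost and a Lipschitzian $\beta$, it expresses the optimal control through the boundary values of a solution to

$$
p_t-Ap=0\ \text{ in }Q,\qquad \frac{\partial p}{\partial\nu}+bp=0\ \text{ in }\Sigma,\tag{1.2}
$$

where $b$ is a selection of the generalized gradient of $\beta$ along the optimal state. Under pointwise bounds on the control, this gives information only where $p\ne0$. Since $b$ is merely measurable in $t$, it is not even clear that $p$ cannot vanish on a whole time interval. The same question arises for the state: can two different solutions of (1.1), driven by the same input, coincide at time $T$?

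We find the exact logarithmic exponent at which the answer changes. Bounded solutions cannot merge if $\beta$ has locally the modulus $r\log^{1/6}(1/r)$ (Theorem 1). For the heat equation in a ball they can merge with any larger exponent, and also under the Signorini condition, for suitable time dependent inputs (Theorem 2). For bounded $b$ we prove that a nonzero solution of (1.2) is nonzero almost everywhere on $\Sigma$. The maximum principle of [4] then yields the bang-bang principle for every locally Lipschitzian $\beta$, provided the data are bounded and the final state does not minimize the cost outright (Theorem 3).

The exponent comes from whispering gallery modes. The squared boundary norm of a normalized Neumann eigenfunction with eigenvalue $\lambda$ can be as large as $\lambda^{1/3}$ (Tataru [22]; see also [6]). A boundary coefficient $b$ can therefore move this eigenvalue by $b\lambda^{1/3}$. The shift exceeds the spacing $\lambda^{1/2}$ of the radial eigenvalues of a ball as soon as $b\gg\lambda^{1/6}$, and at this frequency solutions have size about $e^{-\lambda}$.

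The classical backward uniqueness theorems [15], [1], [5], [9], and their refinements [7], [12], ask for some regularity in time of the principal part, and treat perturbations which map $H^1(\Omega)$ into $L^2(\Omega)$ or nearly so. A boundary term with a measurable coefficient falls under neither heading. The counterexamples of Pliś [18] and Miller [17] pass a solution through an infinite chain of modes by varying the leading coefficients. We borrow the idea of such a chain, but our equation is $y_t=\Delta y$ throughout, and only a nonnegative boundary coefficient varies. For the bang-bang principle in linear problems with time independent coefficients see [21], [2]. Nonlinear boundary laws, in particular that of Stefan–Boltzmann, were considered by Sachs [19] and Schmidt [20]. Unique continuation under Robin conditions with differentiable coefficients is studied in [3], [14].

We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and add the subscript $\Gamma$ for $L^2(\Gamma)$. The space $W(0,T)$ consists of the $y\in L^2(0,T;H^1(\Omega))$ with $y_t\in L^2(0,T;(H^1(\Omega))')$. We put $r^\pm=\max(\pm r,0)$ and

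$$\omega_\gamma(r)=r\log^\gamma(e+1/r),\qquad \omega_\gamma(0)=0 .$$

The letters $c,C$ denote positive constants which may change from line to line.

## 2. THE STATE SYSTEM AND A TRACE INEQUALITY

Throughout, $\Omega$ is bounded and connected, $\Gamma$ is of class $C^\infty$, and

$$Ay=-\sum_{i,j}(a_{ij}y_{x_i})_{x_j}+ay,$$

where $a_{ij},a\in C^\infty(\bar\Omega)$ and the matrix $(a_{ij})$ is symmetric and positive definite on $\bar\Omega$. The associated bilinear form is $a(\cdot,\cdot)$, and $\partial/\partial\nu$ is the outward conormal derivative.

Let $u+f\in L^2(\Sigma)$. As in [4], a solution of (1.1) is a function $y\in W(0,T)$ for which there is $v\in L^2(\Sigma)$ with $v\in\beta(y)$ a.e. and

$$\frac d{dt}(y,\psi)+a(y,\psi)+(v-u-f,\psi)_\Gamma=0\qquad\text{for all }\psi\in H^1(\Omega).$$

For existence and uniqueness see [4, Proposition 1]. If $\beta$ is a continuous function on $R$, comparison bounds $y$ in $L^\infty$ in terms of the $L^\infty$ norms of $y(0)$ and $u+f$.

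Let $\lambda_i$ and $e_i$ be the eigenvalues and orthonormal eigenfunctions of $A$ with the Neumann condition. The next inequality extends the bound of [22], [6] to spectral windows of any width.

**PROPOSITION 1.** *For all $\lambda\ge1$, $m\ge1$ and $y\in H^1(\Omega)$,*

$$
|y|_\Gamma^2\le C\big(\lambda^{1/3}m^{-1}+m^{-1/2}\big)\sum_i\big(m+|\lambda_i-\lambda|\big)(y,e_i)^2 .\tag{2.1}
$$

*Proof.* For $q\in R$ and $v\in H^2(0,\delta)$ with $v'(0)=0$, we claim that

$$
v(0)^2\le C\int_0^\delta\big(\delta^{-1}v^2+\delta^3(v''+qv)^2\big)dz,\tag{2.2}
$$

with an absolute constant. By scaling take $\delta=1$, and put $F=v''+qv$. If $q=\kappa^2\ge0$, then

$$v(z)=v(0)\cos\kappa z+\int_0^z\kappa^{-1}\sin\kappa(z-s)\,F(s)\,ds,$$

and (2.2) follows because $\int_0^1\cos^2\kappa z\,dz\ge c$. If $q<0$, multiplication by $(1-z)^2v$ gives

$$v(0)^2\le\int_0^1\big(((1-z)v)'\big)^2dz\le\int_0^1(v^2+|Fv|)\,dz .$$

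Introduce normal coordinates $(\sigma,z)\in\Gamma\times[0,\delta_0]$, $\delta_0\le1$, for the metric $(a_{ij})^{-1}$. Then

$$A=-\partial_z^2-\Delta_\Gamma+zP_2+P_1,$$

where $P_j$ has order $j$ and bounded coefficients, and the Neumann condition reads $y_z=0$. Let $y\in H^2(\Omega)$ satisfy this condition, and let $\delta\le\min(\delta_0,\lambda^{-1/3})$. Interpolation and elliptic regularity give

$$
\|(\partial_z^2+\Delta_\Gamma+\lambda)y\|_{L^2(\Gamma\times]0,\delta[)}\le C\big(|(A-\lambda)y|+\delta\|y\|_{H^2}+\delta^{-1}|y|\big)\le C\big(|(A-\lambda)y|+\delta^{-2}|y|\big).
$$

Expanding in eigenfunctions of $\Delta_\Gamma$ and using (2.2), we obtain

$$
|y|_\Gamma^2\le C\big(\delta^{-1}|y|^2+\delta^3|(A-\lambda)y|^2\big).\tag{2.3}
$$

Now let $y\in H^1(\Omega)$ and $m_l=2^lm$. Write $y=\sum_{l\ge0}y^l$, where $y^0$ collects the components with $|\lambda_i-\lambda|<m$, and $y^l$ those with $m_{l-1}\le|\lambda_i-\lambda|<m_l$. With $\delta=\min(\delta_0,\lambda^{-1/3},m_l^{-1/2})$, (2.3) gives $|y^l|^2_\Gamma\le C(\lambda^{1/3}+m_l^{1/2})|y^l|^2$. Hence

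$$|y|_\Gamma^2\le C\Big(\sum_l(\lambda^{1/3}+m_l^{1/2})m_l^{-1}\Big)\sum_lm_l|y^l|^2,$$

which is (2.1). ∎

## 3. THE MAIN RESULTS

We say that a function $\beta:R\to R$ satisfies condition $(H_\gamma)$ if for each $M>0$ there is $C_M$ such that

$$|\beta(r)-\beta(s)|\le C_M\,\omega_\gamma(|r-s|)\qquad\text{for }|r|,|s|\le M .$$

Locally Lipschitzian functions satisfy it for every $\gamma\ge0$.

**THEOREM 1.** *Let $\beta$ satisfy $(H_{1/6})$. Let $y_1,y_2$ be solutions of (1.1) with the same input $u+f\in L^2(\Sigma)$, both essentially bounded on $\Sigma$. If $y_1(T)=y_2(T)$, then $y_1=y_2$ in $Q$.*

Boundedness is not needed if $C_M$ is independent of $M$. The next theorem shows that $1/6$ cannot be increased. It also covers the Signorini condition

$$
y\ge0,\qquad\frac{\partial y}{\partial\nu}-u-f\ge0,\qquad y\Big(\frac{\partial y}{\partial\nu}-u-f\Big)=0\qquad\text{in }\Sigma,\tag{3.1}
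$$

which corresponds to $\beta(r)=0$ for $r>0$, $\beta(0)=]-\infty,0]$ and $\beta(r)=\emptyset$ for $r<0$.

**THEOREM 2.** *Let $\Omega$ be the unit ball of $R^N$, $N\ge2$, and let $A=-\Delta$, $u=0$, $T>0$. In each of the following cases, (1.1) has two solutions such that*

$$y_1(t)\ne y_2(t)\ \text{ for }0\le t<T,\qquad y_1(T)=y_2(T).$$

*(i) $\gamma>1/6$, $\beta$ is the strictly increasing function*

$$
\beta(r)=\int_0^r\big(\max(1,\log(1/|s|))\big)^\gamma ds,\tag{3.2}
$$

*which satisfies $(H_\gamma)$, and $f\in C^\infty(\bar\Sigma)$ is suitably chosen. Here $y_1,y_2\in C^\infty(\bar Q)$.*

*(ii) The boundary condition is (3.1), and $f\in\bigcap_{q<\infty}L^q(\Sigma)$ is suitably chosen. Here $y_1(0)$ and $y_2(0)$ are smooth and nonnegative.*

We return to a general $\Omega$ and $A$, and consider the control problem

$$
\text{minimize }\varphi(y(T))\ \text{ subject to (1.1)},\quad y(0)=y_0,\quad u_-(\sigma)\le u(\sigma,t)\le u_+(\sigma).\tag{3.3}
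$$

Here $\varphi$ is convex and continuous on $L^2(\Omega)$, and $u_-\le u_+$ belong to $L^\infty(\Gamma)$. Controls acting on only a part of $\Gamma$ are included, by taking $u_-=u_+=0$ elsewhere.

**THEOREM 3.** *Let $\beta$ be nondecreasing and locally Lipschitzian, $y_0\in L^\infty(\Omega)$ and $f\in L^\infty(\Sigma)$. Let $(y^*,u^*)$ be optimal in (3.3), and suppose that $\varphi(y^*(T))>\inf_{L^2(\Omega)}\varphi$. Then*

$$u^*(\sigma,t)\in\{u_-(\sigma),u_+(\sigma)\}\qquad\text{a.e. }(\sigma,t)\in\Sigma .$$

In particular, this applies to the Stefan–Boltzmann law $\beta(r)=|r|^3r$ with the cost $|y(T)-y_d|^2$, whenever $y_d$ is not reachable.

## 4. PROOF OF THEOREM 1

It suffices to apply the following result to $w=y_1-y_2$ and $g=\beta(y_2)-\beta(y_1)$.

**PROPOSITION 2.** *Let $w\in W(0,T)$ satisfy $w_t+Aw=0$ in $Q$ and $\partial w/\partial\nu=g$ in $\Sigma$, where $|g|\le C_0\,\omega_{1/6}(|w|)$ pointwise a.e. on $\Sigma$. If $w(T)=0$, then $w=0$.*

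*Proof.* Distinguishing $r\ge e^{-\lambda}$ from $r<e^{-\lambda}$, we see that

$$
\omega_{1/6}(r)\le C\lambda^{1/6}(r+e^{-\lambda})\qquad\text{for } r\ge0,\ \lambda\ge1 .\tag{4.1}
$$

Let $K\ge4$, to be fixed below, and let $t_0\in[0,T[$ with $T-t_0\le1/K$. For $\lambda\geq1$ put

$$m=(K\lambda)^{1/2},\qquad h(t)=\lambda(t-t_0)+\tfrac12m^2(t-t_0)^2 .$$

On $[t_0,T]$ we have $\lambda\le h'\le2\lambda$ and $0\le h\le\lambda/2$. Set

$$v=e^hw,\qquad v_i=(v,e_i),\qquad x_i=(\lambda_i-h')/m .$$

Then $v_i'+mx_iv_i=(e^hg,e_i)_\Gamma$ and $x_i'=-m$. With $s(x)=x(1+x^2)^{-1/2}$, define

$$\Phi=\sum_is(x_i)v_i^2,\qquad\tilde v=\sum_is(x_i)v_ie_i,\qquad X=m\sum_i(1+|x_i|)v_i^2 .$$

Multiplying the equation for $v_i$ by $s(x_i)v_i$ and summing, we get

$$
\tfrac12\Phi'+m\sum_i\big(x_is(x_i)+\tfrac12s'(x_i)\big)v_i^2=(e^hg,\tilde v)_\Gamma .\tag{4.2}
$$

The summation is legitimate after integration in time, since $w\in L^2(0,T;H^1(\Omega))$. As $xs(x)+\frac12s'(x)\ge c(1+|x|)$, the second term in (4.2) is at least $cX$.

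Proposition 1, with $h'(t)$ in place of $\lambda$, gives

$$|v|_\Gamma^2+|\tilde v|^2_\Gamma\le C\big(K^{-1/2}\lambda^{-1/6}+\lambda^{-1/4}\big)X .$$

By (4.1), $|e^hg|_\Gamma\le C\lambda^{1/6}(|v|_\Gamma+e^{-\lambda/2})$. Therefore

$$\tfrac12\Phi'+cX\le C\big(K^{-1/2}+\lambda^{-1/12}\big)X+C\lambda^{1/6}e^{-\lambda},$$

where $c,C$ depend only on $\Omega$, $A$ and $C_0$. Fix $K$ with $CK^{-1/2}\le c/2$. For all large $\lambda$, integration and $\Phi(T)=0$ give

$$-\Phi(t_0)\le C\lambda^{1/6}e^{-\lambda}.$$

As $\lambda\to\infty$, each $x_i(t_0)$ tends to $-\infty$, while $v(t_0)=w(t_0)$. By dominated convergence $-\Phi(t_0)\to|w(t_0)|^2$, so $w(t_0)=0$. Finitely many repetitions cover $[0,T]$. ∎

## 5. THE EXTINCTION PROCESS

In this section $\Omega$ is the unit ball, $\alpha=(N-2)/2$, and $0<\varepsilon<1/9$ is fixed. Constants depend only on $N$ and $\varepsilon$, unless a further index is shown.

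Let $k$ be a large integer and $I(t)>0$. We write $F\prec I$ if, for each $l$, all space-time derivatives of $F$ of order at most $l$ are bounded by $k^{C_l}I(t)$ on the set considered.

**PROPOSITION 3.** *Let $T>0$. For every sufficiently large integer $k_0$ there exist functions $w\in C^\infty(\bar Q)$ and $b\in C^\infty(\Gamma\times[0,T[)$, and a step function $k=k(t)\ge k_0$ tending to infinity as $t\to T$, such that for $t<T$*

$$
w_t=\Delta w\ \text{ in }\Omega,\qquad\frac{\partial w}{\partial\nu}+bw=0\ \text{ on }\Gamma,\tag{5.1}
$$

$$
\tfrac12k^{1/3+3\varepsilon}\le b\le3k^{1/3+3\varepsilon},\qquad b\prec1,\qquad w\prec\exp(-ck^{2-\varepsilon}).\tag{5.2}
$$

*Moreover $w(0)>0$ on $\Gamma$, $w(t)\ne0$ for $t<T$, and $w(T)=0$.*

The solution will alternate between radial modes and whispering gallery modes. Each passage from one mode to the next lowers the eigenvalue. The loss is more than recovered by doubling $b$ while a whispering gallery mode dominates.

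We first collect some spectral facts. For a constant $b>\alpha$, the eigenfunctions of $-\Delta$ with $\partial\psi/\partial\nu+b\psi=0$ will be called $b$-eigenfunctions. There is an orthogonal basis of them of the form

$$
\psi=r^{-\alpha}J_{\bar m}(\kappa r)\,Y(x/r),\qquad r=|x|,\quad\bar m=m+\alpha,\tag{5.3}
$$

where $Y$ is a real spherical harmonic of degree $m$ and $\kappa J'_{\bar m}(\kappa)+(b-\alpha)J_{\bar m}(\kappa)=0$. The eigenvalues $\kappa^2$ of degree $m$ are the critical values of

$$
\Big(\int_0^1(v'^2+\bar m^2r^{-2}v^2)\,r\,dr+(b-\alpha)v(1)^2\Big)\Big/\int_0^1v^2r\,dr .\tag{5.4}
$$

In particular $\kappa>\bar m$. Lommel's formula $2\int_0^1J_{\bar m}(\kappa r)^2r\,dr=J_{\bar m}'(\kappa)^2+(1-\bar m^2/\kappa^2)J_{\bar m}(\kappa)^2$ gives

$$
\frac{|\psi|^2_\Gamma}{|\psi|^2}=\frac{2\kappa^2}{(b-\alpha)^2+\kappa^2-\bar m^2}.\tag{5.5}
$$

We denote by $E(k,b)$ the lowest eigenvalue of degree $k$.

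**LEMMA 1.** *For large $k$ and $\alpha<b\le k^{2/3}$,*

$$k^2<E(k,b)\le k^2+Ck^{4/3},\qquad\frac{\partial E}{\partial b}(k,b)\ge ck^{2/3},$$

$$E(k+j,b)\le E(k,b)+Ckj\qquad(0\le j\le k).$$

*For all $b>\alpha$ and $\lambda\ge1$, the interval $[\lambda,\lambda+C\sqrt\lambda]$ contains the eigenvalue of a radial $b$-eigenfunction.*

*Proof.* For the upper bound on $E$, test (5.4) with a bump supported in $]1-k^{-2/3},1[$. The derivative $\partial E/\partial b$ equals the quotient (5.5), whose denominator is at most $Ck^{4/3}$. By (5.4), $E(k+j,b)\le(1+j/\bar k)^2E(k,b)$. Finally, $\kappa J_\alpha'+(b-\alpha)J_\alpha$ changes sign between consecutive positive zeros of $J_\alpha$, and these zeros have bounded gaps. ∎

The next lemma removes a mode within a time slightly longer than $1/k$, at polynomial cost. It uses the power series method of [10], [16].

**LEMMA 2.** *Let $k$ be large, $\tau=k^{\varepsilon-1}$ and $t_1\in R$. Let $\psi$ be an eigenfunction (5.3) with eigenvalue $\mu=\kappa^2\ge k^2$. There is a real solution of the heat equation in $C^\infty(\bar\Omega\times R)$ which equals $e^{-\mu t}\psi$ for $t\le t_1$ and vanishes for $t\ge t_1+\tau$. Its derivatives of order at most $l$ are bounded by $C_l\mu^{C_l}e^{-\mu t}|\psi|$. It is radial if $\psi$ is.*

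*Proof.* Put $\theta=1+\varepsilon/2$. Take a Gevrey function $\chi_0$, equal to $1$ on $]-\infty,0]$ and to $0$ on $[1,\infty[$, with $|\chi_0^{(j)}|\le C^{j+1}j^{\theta j}$. Let $\chi(t)=\chi_0((t-t_1)/\tau)$. For $z\in[-1,1]$, expand the entire function of $\zeta$

$$F(z,\zeta)=\cosh(z\sqrt\zeta)+i\kappa\frac{\sinh(z\sqrt\zeta)}{\sqrt\zeta}=\sum_{j\ge0}F_j(z)(\zeta+\mu)^j,$$

and set

$$
G(z,t)=e^{-\mu t}\sum_{j\ge0}F_j(z)\chi^{(j)}(t).\tag{5.6}
$$

Let $x=|\mathrm{Re}\sqrt\zeta|$. Both factors in $\zeta+\mu=(\sqrt\zeta-i\kappa)(\sqrt\zeta+i\kappa)$ have modulus at least $x$, and one has modulus at least $\kappa$. So $x\max(\kappa,x)\le|\zeta+\mu|$. On the circle $|\zeta+\mu|=j\max(\kappa,j)$ it follows that $x\le j$ and $|F|\le(1+\kappa)e^j$. By Cauchy's inequality, for $j\ge1$,

$$|F_j\chi^{(j)}|\le C\kappa\Big(\frac{Cj^{\theta-1}}{\tau\max(\kappa,j)}\Big)^j\le C\kappa\Big(\frac C{\tau\kappa^{2-\theta}}\Big)^j\le C\kappa\,2^{-j},$$

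because $\tau\kappa^{2-\theta}\ge k^{\varepsilon/2}$. Each differentiation in $z$ or $t$ costs only a factor polynomial in $j$ and $\kappa$. Hence $G$ is smooth, with derivatives bounded by $C_l\mu^{C_l}e^{-\mu t}$.

From $F_{zz}=\zeta F$ we get $F_j''=-\mu F_j+F_{j-1}$, with $F_{-1}=0$, and so $G_t=G_{zz}$. Also $G=e^{-\mu t+i\kappa z}$ for $t\le t_1$, and $G=0$ for $t\ge t_1+\tau$.

The function (5.3) has the plane wave representation

$$\psi(x)=(2\pi)^{-N/2}i^{-m}\kappa^\alpha\int_\Gamma e^{i\kappa x\cdot\xi}\,Y(\xi)\,d\xi .$$

Replace the exponential by $G(x\cdot\xi,t)$ and take the real part. This gives the required solution, provided $|Y|_\Gamma\le C\kappa|\psi|$. To check this last bound, note that

$$\kappa^2|\psi|^2=|Y|_\Gamma^2\int_0^\kappa J_{\bar m}(s)^2s\,ds .$$

The integral is at least $c$. For bounded $m$ this is clear. For large $m$ it follows from $\kappa>\bar m$, $J_{\bar m}(\bar m)\ge c\bar m^{-1/3}$ and $|J'_{\bar m}|\le1$ (see [23, Ch. VIII]). ∎

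We call this solution the mode $e^{-\mu t}\psi$ *switched off* in $[t_1,t_1+\tau]$. Subtracting it from $e^{-\mu t}\psi$ gives the mode *switched on* in that interval.

The following function will keep boundary sources away from the nodal set of a harmonic, without exciting nonconstant harmonics of low degree.

**LEMMA 3.** *For large $k$ there are a real spherical harmonic $Y$ of degree $k$, with $\max|Y|=1$, and a function $\rho\in C^\infty(\Gamma)$, with $\rho\prec1$, such that:*

*(a) $\rho=0$ wherever $|Y|\le k^{-2N}$;*

*(b) $\rho-1$ is orthogonal to all spherical harmonics of degree at most $2k$.*

*Proof.* Take the zonal harmonic $Y=Z(\theta)$, where $\theta\in[0,\pi]$ is the polar angle and $Z(0)=1=\max|Z|$. It is a trigonometric polynomial of degree $k$, satisfies $Z(\pi-\theta)=\pm Z(\theta)$, and solves

$$Z''+(N-2)\cot\theta\,Z'+k(k+N-2)Z=0 .$$

By Bernstein's inequality, $Z\ge1/2$ on $[0,1/(2k)]$. By the equation, $(Z'^2+k(k+N-2)Z^2)\sin^{2N-4}\theta$ is nondecreasing on $]0,\pi/2]$. Put $\delta=k^{-2N}$. It follows that $|Z'|\ge ck^{3-N}$ wherever $|Z|\le2\delta$. This set consists of at most $Ck$ intervals, so $\{|Y|\le2\delta\}$ has measure at most $C\delta k^{N-2}$.

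Let $\chi=\chi_1(Y/\delta)$, where $\chi_1$ is smooth, $0\le\chi_1\le1$, $\chi_1=0$ on $[-1,1]$ and $\chi_1=1$ outside $[-2,2]$. Let $\mathcal P$ be the span of the harmonics of degree at most $2k$. For $P\in\mathcal P$ we have $\max P^2\le Ck^{N-1}|P|_\Gamma^2$, and hence $(\chi P,P)_\Gamma\ge\frac12|P|_\Gamma^2$. So there is $P\in\mathcal P$ with $|P|_\Gamma\le C$ and $(\chi P-1,\tilde P)_\Gamma=0$ for all $\tilde P\in\mathcal P$. Take $\rho=\chi P$. Bernstein's inequality gives $\rho\prec1$. ∎

Starting from a large $k_0$, define

$$k_{n+1}=k_n+\lceil k_n^{2\varepsilon}\rceil,\qquad b_n=k_n^{1/3+3\varepsilon},\qquad\tau_n=k_n^{\varepsilon-1},\qquad S_n=k_n^{1+2\varepsilon}.$$

Then $b_n\le b_{n+1}\le\frac32b_n$ and $3b_n\le k_n^{2/3}$. Lemma 1 gives the basic gain

$$
E(k_n,2b_n)-E(k_{n+1},b_{n+1})\ge ck_n^{1+3\varepsilon}.\tag{5.7}
$$

Let $\mu_n$ be the least radial $b_n$-eigenvalue not smaller than $E(k_n,b_n)+S_n$. Let $\mu_n^+$ be the least radial $2b_n$-eigenvalue not smaller than $\mu_{n+1}+S_n$. By (5.7) and Lemma 1,

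$$
\mu_n\ge E(k_n,b_n)+S_n,\qquad E(k_n,2b_n)\ge\mu_n^++S_n,\qquad\mu_n^+\ge\mu_{n+1}+S_n ,\tag{5.8}
$$

and all the eigenvalues in (5.8) lie in $[k_n^2,2k_n^2]$. Let $U_n$ and $U_n^+$ be the radial eigenfunctions belonging to $\mu_n$ and $\mu_n^+$, normalized to equal $1$ on $\Gamma$.

**LEMMA 4.** *Let $k_0$ be large, $k=k_n$ and $\tau=\tau_n$. There are $w\in C^\infty(\bar\Omega\times R)$ and $b\in C^\infty(\Gamma\times R)$ satisfying (5.1), with $b_n/2\le b\le3b_n$, such that*

$$
\begin{aligned}
&w=e^{-\mu_nt}U_n,&&b=b_n&&\text{for }t\le0,\\
&w=q_ne^{-\mu_{n+1}(t-13\tau)}U_{n+1},&&b=b_{n+1}&&\text{for }t\ge13\tau,
\end{aligned}
$$

*where $0<q_n\le e^{-13k^2\tau}$. On $[0,13\tau]$ we have $w\prec1$ and $b\prec1$.*

*Proof.* Put $S=S_n$, $E^-=E(k,b_n)$, $E^+=E(k,2b_n)$ and

$$\vartheta=e^{-S\tau}=\exp(-k^{3\varepsilon}).$$

Any fixed power of $k$ times $\vartheta$ is small when $k_0$ is large. Take $Y$ and $\rho$ from Lemma 3. Let $V^\pm$ be the eigenfunctions belonging to $E^\pm$ which equal $Y$ on $\Gamma$. By (5.5), each of $U_n,U_n^+,U_{n+1},V^\pm$ satisfies $|\psi|\le|\psi|_\Gamma\le C$.

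Define four positive continuous amplitudes by their exponential rates of decay:

- $I_1=e^{-\mu_nt}$;
- $I_2$ has rate $E^-$ before $4\tau$ and rate $E^+$ afterwards, and $I_2(2\tau)=I_1(2\tau)$;
- $I_3$ has rate $\mu_n^+$, and $I_3(7\tau)=I_2(7\tau)$;
- $I_4$ has rate $\mu_{n+1}$, and $I_4(11\tau)=I_3(11\tau)$.

By (5.8),

$$
\begin{aligned}
&I_2\le\vartheta I_1\ \text{ on }[0,\tau],&&I_1\le\vartheta I_2\ \text{ on }[3\tau,4\tau],\\
&I_3\le\vartheta I_2\ \text{ on }[5\tau,6\tau],&&I_2\le\vartheta I_3\ \text{ on }[8\tau,9\tau],\\
&I_4\le\vartheta I_3\ \text{ on }[9\tau,10\tau],&&I_3\le\vartheta I_4\ \text{ on }[12\tau,13\tau].
\end{aligned}\tag{5.9}
$$

We shall repeatedly use the following observation.

(D) Let $IU$ be one of the three radial modes, with boundary coefficient $b'$. If $w-IU\prec\vartheta I$, then $w>0$ on $\Gamma$, and $b=-w^{-1}\partial w/\partial\nu$ satisfies $b-b'\prec\vartheta$.

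*Step 1: $t\le3\tau$.* Let $w$ be the sum of $I_1U_n$ and the mode $I_2V^-$ switched on in $[0,\tau]$. On $[0,\tau]$, Lemma 2 and (5.9) allow us to define $b$ by (D). For $t\le0$ and for $\tau\le t\le3\tau$, the boundary condition holds with $b=b_n$.

*Step 2: $3\tau\le t\le8\tau$.* Let $b^0(t)$ increase from $b_n$ to $2b_n$ during $[4\tau,4\tau+k^{-2}]$, following a fixed smooth profile, and be constant otherwise. Let $P$ be the sum of $I_1U_n$ switched off in $[3\tau,4\tau]$ and $I_3U_n^+$ switched on in $[5\tau,6\tau]$. Since $P$ is radial,

$$g=\frac{\partial P}{\partial\nu}+b^0P\quad\text{on }\Gamma$$

depends only on $t$. It vanishes outside $J=[3\tau,4\tau]\cup[5\tau,6\tau]$. On $J$ we have $P\prec\vartheta I_2$ and $g\prec\vartheta I_2$.

Put $w=P+R$, where $R$ continues $I_2V^-$ beyond $t=3\tau$ as the solution of

$$R_t=\Delta R,\qquad\frac{\partial R}{\partial\nu}+b^0R=g(\rho-1).$$

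Then

$$
\frac{\partial w}{\partial\nu}+b^0w=g\rho .\tag{5.10}
$$

By Lemma 3(b), $R=R_1+H$. Here $R_1=v(r,t)Y$ solves the problem without source, while $H$ contains only harmonics of degree greater than $2k$ and $H(3\tau)=0$.

In the estimates below, $L^2$ bounds are converted into bounds $\prec$ by local parabolic regularity [13] on cylinders of radius $1/k$. After rescaling to unit size, the boundary coefficient $b^0/k$ is bounded together with all its derivatives, so the constants are uniform. The amplitudes vary by bounded factors on such cylinders.

Since $|\nabla H|^2\ge4k^2|H|^2$, the energy identity and the trace inequality give

$$\tfrac12\frac d{dt}|H|^2+3k^2|H|^2\le Cg^2|\rho-1|_\Gamma^2 .$$

The rates of $I_2$ do not exceed $2k^2$. Hence

$$
H\prec\vartheta I_2 .\tag{5.11}
$$

Next consider $R_1$. It equals $I_2V^-$ up to time $4\tau$. The energy identity gives $|R_1|\le CI_2$ afterwards, so $R_1\prec I_2$. By the maximum principle $v\ge0$. Green's formula gives

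$$\frac d{dt}(R_1,V^+)+E^+(R_1,V^+)=(2b_n-b^0)\,v(1,t)\,|Y|^2_\Gamma\ge0,\qquad(V^-,V^+)=\frac{b_n|Y|^2_\Gamma}{E^+-E^-}.$$

For $t\ge4\tau+k^{-2}$, the component of $R_1$ along $V^+$ is therefore $dI_2V^+$, with a constant $d\ge k^{-2}$.

The second $2b_n$-eigenvalue of degree $k$ is at least the first Dirichlet eigenvalue of that degree. It is thus at least $E(k,3b_n)$, which exceeds $E^++S$ by Lemma 1. Consequently

$$
R_1-dI_2V^+\prec\vartheta I_2\qquad\text{for }t\ge5\tau .\tag{5.12}
$$

On the support of $\rho$ we have $|Y|\ge k^{-2N}$. By (5.11), (5.12) and the bound on $P$, it follows that

$$|w|\ge\tfrac12k^{-2N-2}I_2\qquad\text{on }(\operatorname{supp}\rho)\times J .$$

So $g\rho/w$, extended by zero, is smooth, and $g\rho/w\prec\vartheta$. By (5.10), the boundary condition in (5.1) holds with $b=b^0-g\rho/w$.

*Step 3: $8\tau\le t\le9\tau$.* After time $6\tau$ we have $P=I_3U_n^+$, and $R$ solves the problem with coefficient $2b_n$ and no source. Write

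$$R=\sum_jc_je^{-\Lambda_j(t-7\tau)}\psi_j,$$

with orthonormal $2b_n$-eigenfunctions $\psi_j$ of the form (5.3). Here $\Lambda_j\ge E^+$ and $\sum c_j^2\le k^CI_2(7\tau)^2$.

Switch off every term in $[8\tau,9\tau]$. By Lemma 2, for $t\ge8\tau$ the derivatives of order at most $l$ of the resulting series are bounded by

$$C_lk^CI_2(t)\Big(\sum_j\Lambda_j^{2C_l}e^{-2(\Lambda_j-E^+)\tau}\Big)^{1/2}.$$

By comparison with the Neumann problem, at most $C\Lambda^{N/2}$ of the eigenvalues are below $\Lambda$. So the last sum is bounded by a power of $k$. Adding the series to $P$, we obtain a continuation of $w$ with $w-I_3U_n^+\prec I_2\le\vartheta I_3$. We define $b$ by (D). At time $9\tau$ only $I_3U_n^+$ remains.

*Step 4: $t\ge9\tau$.* Let $w$ be the sum of $I_4U_{n+1}$ switched on in $[9\tau,10\tau]$ and $I_3U_n^+$ switched off in $[12\tau,13\tau]$. On these two intervals we use (D). Between them, $w=I_3+I_4>0$ on $\Gamma$, and

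$$b=\frac{2b_nI_3+b_{n+1}I_4}{I_3+I_4}.$$

This lies between $b_{n+1}$ and $2b_n$, and satisfies $b\prec1$.

The definitions of $w$ join smoothly. So do those of $b$, because $w>0$ on $\Gamma$ near every time at which (D) begins or ceases to be used. Finally $q_n=I_4(13\tau)\le e^{-13k^2\tau}$, since all the rates are at least $k^2$. For the same reason each amplitude is at most $1$ where it is used in $[0,13\tau]$, so $w\prec1$ there. ∎

*Proof of Proposition 3.* For $K\ge k_0$, the number of indices $n$ with $K\le k_n<2K$ is comparable to $K^{1-2\varepsilon}$. Hence $\sum\tau_n\le Ck_0^{-\varepsilon}$. For large $k_0$ we can therefore choose $t_0>0$ so that the times $t_{n+1}=t_n+13\tau_n$ tend to $T$.

On $[t_n,t_{n+1}]$ put $k(t)=k_n$, and use the solution of Lemma 4, translated in time and multiplied by $q_0\cdots q_{n-1}$. On $[0,t_0]$ put $k(t)=k_0$ and keep the initial radial mode. The pieces join smoothly. For $k_n\ge4k_0$,

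$$q_0\cdots q_{n-1}\le\exp\Big(-13\sum_{j<n}k_j^{1+\varepsilon}\Big)\le\exp(-ck_n^{2-\varepsilon}).$$

After multiplication of $w$ by a small positive constant, (5.2) holds on all of $[0,T[$. All derivatives of $w$ thus tend to zero as $t\to T$, so $w\in C^\infty(\bar Q)$ and $w(T)=0$. Since $b>0$, the norm $|w(t)|$ is nonincreasing. It is positive at every $t_n$, hence for all $t<T$. ∎

## 6. PROOF OF THEOREM 2

In both cases we take $w,b$ from Proposition 3 and put $y_1=y_2+w$. It remains to choose $y_2$ and $f$.

*Case (i).* The derivative of (3.2) is even and nonincreasing in $|r|$. So $|\beta(r+h)-\beta(r)|\le2\beta(h/2)\le C\omega_\gamma(h)$ for $h>0$, which gives $(H_\gamma)$. Since $\gamma>1/6$, we can choose $\varepsilon\in]0,1/9[$ with

$$\theta:=\frac{1/3+3\varepsilon}{\gamma}<2-\varepsilon .$$

On $\Gamma\times[0,T[$ put $L=b^{1/\gamma}$ and $d=we^L$. By (5.2), $L$ is comparable to $k^\theta$, $L\prec1$ and $d\prec\exp(-ck^{2-\varepsilon})$. Thus $1/L$ and $d$ are uniformly small if $k_0$ is large.

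We look for $\eta=e^{-L-z}$, with $|z|\le1$, such that

$$
\int_0^1\beta'(\eta+sw)\,ds=b .\tag{6.1}
$$

We have $\beta'(\eta+sw)=\big(L+z-\log(1+sde^z)\big)^\gamma$. So (6.1) is equivalent to

$$\int_0^1G\big(1/L,\ z-\log(1+sde^z)\big)\,ds=0,\qquad G(l,x)=\frac{(1+lx)^\gamma-1}{\gamma l}.$$

The function $G$ is smooth near the origin, and $G(0,x)=x$. The implicit function theorem gives a solution $z=Z(1/L,d)$, where $Z$ is a fixed smooth function near $(0,0)$ and $Z(0,0)=0$. Hence $z\prec1$, and

$$\eta\prec e^{-L},\qquad\beta(\eta)=\int_{L+z}^\infty s^\gamma e^{-s}ds\prec e^{-L}.$$

Extended by zero at $t=T$, both $\eta$ and $\beta(\eta)$ belong to $C^\infty(\bar\Sigma)$. By (6.1),

$$\beta(\eta+w)-\beta(\eta)=bw=-\frac{\partial w}{\partial\nu}.$$

Extend $\eta$ smoothly to $\Gamma\times[-1,T]$ so that it vanishes near $t=-1$. Solve the heat equation with Dirichlet data $\eta$ and zero data at $t=-1$, and let $y_2\in C^\infty(\bar Q)$ be the restriction of the solution. Then $f=\partial y_2/\partial\nu+\beta(\eta)$ belongs to $C^\infty(\bar\Sigma)$, and both $y_2$ and $y_1=y_2+w$ solve (1.1).

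*Case (ii).* Fix any $\varepsilon\in]0,1/9[$. Since $w(0)>0$ on $\Gamma$, there is $M>0$ with $w(0)+M(1-|x|^2)\ge0$ in $\Omega$. Let $y_2$ solve the heat equation with

$$y_2=w^-\ \text{ in }\Sigma,\qquad y_2(0)=M(1-|x|^2).$$

We check that $\partial y_2/\partial\nu\in L^q(\Sigma)$ for all $q<\infty$. The function $w^-$ is Lipschitzian on $\bar\Sigma$. Let $h(\cdot,t)$ be its harmonic extension. Then $h(0)=0$ and $h_t$ is bounded. Also $\partial h/\partial\nu\in L^\infty(0,T;L^q(\Gamma))$, because the Dirichlet-to-Neumann map is bounded from $W^{1,q}(\Gamma)$ to $L^q(\Gamma)$ for $1<q<\infty$. The difference $y_2-h$ has a bounded source, zero boundary values and smooth compatible initial data. Its gradient is therefore continuous on $\bar Q$ [13].

Since $bw^+=(\partial w/\partial\nu)^-$ is bounded, the function

$$f=\frac{\partial y_2}{\partial\nu}-bw^+$$

lies in every $L^q(\Sigma)$, $q<\infty$. On $\Sigma$ we have

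$$y_2=w^-,\qquad\frac{\partial y_2}{\partial\nu}-f=bw^+,\qquad y_1=w^+,\qquad\frac{\partial y_1}{\partial\nu}-f=bw^- .$$

Both functions therefore satisfy (3.1). ∎

**Remarks.** 1°. If $w$ is scaled so that $|bw|\le2$, the two functions of case (ii) also solve (1.1) for the thermostat law $\beta=\operatorname{sign}$, with input $f+1$.

2°. The inputs in Theorem 2 depend on time, and the proof uses the symmetry of the ball. We do not know whether solutions can merge when $u+f=0$, nor which other domains admit such examples.

## 7. PROOF OF THEOREM 3

We use the following special case of Theorems 1 and 2 of Koch and Tataru [11]. Their smallness hypotheses hold after a linear change of variables and a parabolic dilation.

(KT) *Let $q$, with $q,\nabla q\in L^2$, solve*

$$q_t-\operatorname{div}(G(x)\nabla q)=W\cdot\nabla q+Vq$$

*near $(x_0,t_0)$. Assume that $G$ is Lipschitzian, symmetric and uniformly positive, $V\in L^\infty$, and $W\in L^s$ for some $s>N+2$. Suppose that one of the quantities*

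$$\int_{t_0-r^2}^{t_0}\int_{|x-x_0|<r}q^2\,dx\,dt,\qquad\int_{|x-x_0|<r}q(x,t_0)^2\,dx$$

*is $O(r^n)$ for every $n$ as $r\to0$. Then $q(\cdot,t_0)=0$ near $x_0$.*

**PROPOSITION 4.** *Let $b\in L^\infty(\Sigma)$, and let $p\in W(0,T)$ solve (1.2). If $p$ vanishes on a subset of $\Sigma$ of positive measure, then $p=0$ in $Q$.*

*Proof.* Reverse time. We obtain a solution $w$ of $w_t+Aw=0$ with $\partial w/\partial\nu+bw=0$, for a bounded $b$. For $t>0$ it is continuous up to $\Gamma$ and smooth inside $\Omega$ [13].

Let $(x_0,t_0)\in\Sigma$ be a point of density of the zero set of $w$ in $\Sigma$, with respect to parabolic cylinders. Use the normal coordinates of Section 2, centred at $x_0$. Let $Q_r^+$ be the half cylinder $\{|x|<r,\ z>0,\ t_0-r^2<t<t_0\}$, and put $M(r)=\|w\|_{L^2(Q_r^+)}$.

We first show that

$$
M(r)=O(r^n)\qquad\text{for every }n.\tag{7.1}
$$

If this fails for some $n$, there are $r_j\to0$ with $0<M(2r_j)\le2^nM(r_j)$. Rescale $w$ from $Q^+_{2r_j}$ to $Q_2^+$, and normalize it to have norm $1$ in $L^2(Q_1^+)$. The rescaled boundary coefficients tend to zero uniformly.

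On $Q^+_{3/2}$, the local energy inequality bounds the rescaled functions in $L^2(H^1)$, and the equation bounds their time derivatives in $L^2(H^{-1})$. By the Aubin–Lions lemma a subsequence converges in $L^2(H^{3/4})$, so the traces converge in $L^2$. The limit solves a parabolic equation with constant coefficients, with zero conormal derivative on $z=0$. Its trace is zero as well, because $(x_0,t_0)$ is a point of density. Its extension by zero to $z<0$ is thus a solution, and vanishes by analyticity in $x$. This contradicts the normalization and proves (7.1).

Next we remove the boundary term by dividing by a positive solution. Let $\zeta$ solve the same problem as $w$, with $\zeta(0)=1$. Comparison with functions of the form $e^{\pm Ct}\psi_\pm(x)$ gives $c\le\zeta\le C$. The Neumann Green function $\mathcal G$ of $A$ satisfies (see [8])

$$|\nabla_x\mathcal G(x,\xi,t)|\le Ct^{-(N+1)/2}e^{-c|x-\xi|^2/t},\qquad0<t\le T .$$

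Represent $\zeta$ by means of $\mathcal G$, with the bounded flux $-b\zeta$. For $t$ near $t_0$ this gives

$$|\nabla\zeta(x,t)|\le C\big(1+|\log\operatorname{dist}(x,\Gamma)|\big).$$

Put $q=w/\zeta$. For smooth $\psi$, test the equation for $w$ with $\psi/\zeta$ and the equation for $\zeta$ with $\psi w/\zeta^2$, and subtract. The boundary terms and the terms of order zero cancel. We find, in the weak sense,

$$q_t-\sum_{i,j}(a_{ij}q_{x_i})_{x_j}=\frac2\zeta\sum_{i,j}a_{ij}\zeta_{x_i}q_{x_j},\qquad\frac{\partial q}{\partial\nu}=0 .$$

In normal coordinates the principal part contains no mixed derivatives between $z$ and the tangential variables. So the even extension of $q$ across $z=0$ solves an equation as in (KT), with $G$ Lipschitzian and $W\in L^s$ for all $s<\infty$. By (7.1) and (KT), $w(\cdot,t_0)$ vanishes on a nonempty open subset of $\Omega$.

At any point of $\Omega$ in the closure of such a subset, the smooth function $w(\cdot,t_0)$ vanishes to infinite order. The second alternative in (KT) and connectedness then give $w(t_0)=0$. Proposition 2 gives $w=0$ on $[0,t_0]$, and forward uniqueness gives $w=0$ on $[t_0,T]$. ∎

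We can now prove Theorem 3. The admissible states of (3.3) are uniformly bounded. We may therefore make $\beta$ constant on each side of a large interval without changing them. Then $\beta$ is globally Lipschitzian, and it satisfies the growth condition $\beta'(r)|r|\le C(|\beta(r)|+r^2+1)$ of [4].

Apply [4, Theorem 1] with no distributed cost, taking as control integrand the indicator function of $[u_-(\sigma),u_+(\sigma)]$. It provides $p\in W(0,T)$ such that

$$p_t-Ap=0,\qquad\frac{\partial p}{\partial\nu}+\partial\beta(y^*)\,p\ni0,\qquad-p(T)\in\partial\varphi(y^*(T)),$$

where $\partial\beta$ is Clarke's generalized gradient, and

$$
u^*=u_+\ \text{ a.e. on }\{p>0\},\qquad u^*=u_-\ \text{ a.e. on }\{p<0\}.\tag{7.2}
$$

Since $\partial\beta$ is bounded, $p$ solves (1.2) for some $b\in L^\infty(\Sigma)$. Since $y^*(T)$ does not minimize $\varphi$, we have $p(T)\ne0$. By Proposition 4, $p\ne0$ a.e. on $\Sigma$, and (7.2) completes the proof. ∎

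**Remarks.** 1°. Under the same hypotheses on $\beta$ and the data, let $u^*$ steer $y_0$ in minimal time $T>0$ to a closed convex set with nonempty interior in $L^2(\Omega)$. No admissible state lies in the interior at time $T$, for it would have reached the set earlier. So $u^*$ solves (3.3), with $\varphi$ the gauge of the set about an interior point, and the optimal value is $1>\inf\varphi$. Hence $u^*$ is bang-bang.

2°. In Proposition 4 the boundedness of $b$ cannot be replaced by $b\ge0$ and $bp\in L^\infty(\Sigma)$. Apply Proposition 3 on $[0,T/2]$, extend $w$ by zero and reverse time. This gives a smooth solution of (1.2) in the ball which vanishes for $t\le T/2$, although $p(T)\ne0$.
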